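# One-shot learning of residual tree automata below the Myhill–Nerode index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasprzik's algorithm MATRES infers the canonical residual automaton of a regular tree language $L$ with $I_L^2$ equivalence queries and $O(|\Sigma|\zeta^{\rho+1}I_L^{\rho+2})$ membership queries. Here $I_L$ is the index, $\rho$ the maximal rank and $\zeta$ the size of the largest counterexample. We replace the index by two parameters that never exceed it and can both be logarithmic in it: the number $P_L$ of states of the target automaton, and the rank $D_L$ of the Hankel matrix over $\mathbb F_2$. A deterministic polynomial-time learner needs $D_L+P_L+1$ equivalence queries. An always correct randomized learner needs $2D_L+P_L+1$ equivalence queries and $O(|\Sigma|D_L^{\rho+1}+D_L^2\log\zeta)$ membership queries. All hypotheses are ordinary residual automata. The number of equivalence queries and the term $|\Sigma|D_L^{\rho+1}$ are of optimal order in the worst case.

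**Keywords:** Grammatical inference, query learning, residual tree automata, Hankel matrix, query complexity

## 1 Introduction

A one-shot learner collects information about an unknown language $L$ for finitely many steps and then commits to one description of it. We consider the two information sources introduced by Angluin [1].

- *Membership queries (MQs):* The learner presents a tree and is told whether it belongs to $L$.
- *Equivalence queries (EQs):* The learner presents an automaton. The teacher confirms that it recognizes $L$, or returns a tree that it misclassifies.

Minimal deterministic automata can be inferred from these queries in polynomial time, for strings [1] and for trees [10]. Their size is the Myhill–Nerode index $I_L$. Canonical *residual* automata, due to Denis, Lemay and Terlutte [9] for strings and to Carme et al. [7] for trees, can be exponentially smaller. They are inferred by the string learner NL\* of Bollig et al. [5], whose MQ bound was lowered by Chubachi et al. [8], and by Kasprzik's tree learner MATRES [13, Theorem 4]. All three have an EQ bound quadratic in $I_L$. As Kasprzik points out, a bound in terms of $I_L$ may conceal an exponential dependence on the size of the automaton being learned.

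We remove the index from the query bounds. It is replaced by the number $P_L$ of states of the target automaton and the *dimension* $D_L$, which is the rank of the complete observation table of $L$ over $\mathbb F_2$. Figure 1 compares our main result, Theorem 4, with the earlier ones.

| Learner | EQs | MQs |
|---|---|---|
| NL\* [5], strings | $O(I_L^2)$ | $O(\lvert\Sigma\rvert\zeta I_L^3)$ |
| [8, Table 1], strings | $O(I_L^2)$ | $O(\lvert\Sigma\rvert I_L^3+I_L^3\log\zeta)$ |
| MATRES [13] | $I_L^2$ | $O(\lvert\Sigma\rvert\zeta^{\rho+1}I_L^{\rho+2})$ |
| this paper, deterministic | $D_L+P_L+1$ | $O(\lvert\Sigma\rvert D_L^{\rho+1}+D_LI_L+D_L\log\zeta)$ |
| this paper, randomized | $2D_L+P_L+1$ | $O(\lvert\Sigma\rvert D_L^{\rho+1}+D_L^2\log\zeta)$ |

*Figure 1: Query bounds for canonical residual automata. Strings are the case $\rho=1$.*

Since $D_L,P_L\le I_L$, the EQ bound drops from quadratic to linear for every language. On some languages the saving is exponential: we exhibit a family on which MATRES can be forced to ask $2^m-1$ queries although $D_L,P_L\le 3m+3$.

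Our learners first infer a deterministic automaton and then convert it. A two-step design was already proposed for strings in [12]. The first learner there depends on the index of the reversed language, which can be exponential in $I_L$. The second is stated to need no EQs for the conversion, and [13, Theorem 2] would give a similar shortcut. Appendix A.2 shows that both shortcuts fail. Our conversion asks at most one EQ per state of the result.

Learners with bounds in terms of the dimension are known for *multiplicity* automata, over strings [4, 3, 14] and over trees [11, 17]. We borrow their linear algebra. Those learners submit and return weighted automata, and turning an intermediate hypothesis into an ordinary automaton may create far more than $I_L$ states. We use such a blow-up as evidence against the hypothesis: if it has too many states, then most of them are wrong, and testing a random one reveals an error. Adapting a learner over a field to a more restrictive teacher has a precedent for integer weights [6].

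Section 2 fixes the notation. Section 3 presents the learners and the lower bounds, and Section 4 discusses their scope. Proofs omitted from the text are in Appendix A.1.

## 2 Preliminaries

### 2.1 Trees

The learner knows a finite ranked alphabet $\Sigma$ with at least one constant. Its symbols of rank $n$ form the set $\Sigma_n$. The maximal rank $\rho\ge1$ is regarded as fixed. We write $|t|$ for the number of nodes of a tree $t$. Leaves have height 0, so a tree of height $h$ has at most $(\rho+1)^h$ nodes. A *context* $e$ is a tree with exactly one leaf labeled $\Box$, and $e[t]$ results from substituting $t$ for that leaf.

Let $\zeta\ge2$ bound the number of nodes of the counterexamples received. As in [17], trees are stored and queried with shared subtrees, that is, as directed acyclic graphs. The teacher may use either format. *Polynomial time* means polynomial in $|\Sigma|$, $I_L$ and a bound on the length of the counterexamples as written.

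A bottom-up *finite-state tree automaton* (FTA) $\mathcal A$ has transitions $\langle f,q_1\cdots q_n,q\rangle$ and a set of accepting states. It is deterministic (a DFTA) if $f,q_1,\dots,q_n$ admit at most one $q$, and *total* if they always admit at least one. We write $\mathcal L(\mathcal A)$ for its language, $\delta^*(t)$ for the set of states reached by $t$, and $\mathcal C_q$ for the set of contexts that can lead from $q$ to acceptance.

### 2.2 Residual languages

Fix a regular tree language $L$, and let $L(t)\in\mathbb F_2$ be 1 exactly if $t\in L$.

**Definition 1** The *residual* of a tree $t$ is $t^{-1}L=\{e\mid e[t]\in L\}$. A context $e$ is a *witness* for a residual $\gamma$ if it belongs to $\gamma$ but to no residual strictly contained in $\gamma$. A residual is *prime* if it has a witness. We write $I_L$ for the number of residuals, $\mathcal P_L$ for the set of primes, and $P_L=|\mathcal P_L|$.

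An FTA $\mathcal A$ is *residual* (an RFTA) if every $\mathcal C_q$ is a residual of $\mathcal L(\mathcal A)$. Every FTA satisfies

$$t^{-1}\mathcal L(\mathcal A)=\bigcup_{q\in\delta^*(t)}\mathcal C_q. \tag{1}$$

Hence a DFTA whose states are all reachable is an RFTA. It also follows that in any RFTA for $L$, every prime equals $\mathcal C_q$ for some state $q$.

For $f\in\Sigma_n$, put $f^L(t_1^{-1}L,\dots,t_n^{-1}L)=f(t_1,\dots,t_n)^{-1}L$. Changing one argument at a time shows that $f^L$ is well defined and monotone under inclusion.

**Definition 2** For $X\subseteq\mathcal P_L$, the FTA $\mathcal R_X$ has state set $X$. A state is accepting if it contains $\Box$, and $\langle f,\gamma_1\cdots\gamma_n,\gamma\rangle$ is a transition if $\gamma\subseteq f^L(\gamma_1,\dots,\gamma_n)$. For $X=\mathcal P_L$ this is the *canonical RFTA* $\mathcal R_L$ of [7].

**Definition 3** The *Hankel matrix* of $L$ has a row for each tree $t$, a column for each context $e$, and entries $L(e[t])$. Its rank over $\mathbb F_2$ is the *dimension* $D_L$.

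The rows are the characteristic vectors of the residuals, so $D_L\le I_L$. The following standard estimate shows that automata of low ambiguity also bound the dimension.

**Lemma 1** *If $L$ is recognized by an FTA with $s$ states and at most $\kappa$ accepting runs per tree, then $D_L\le s+s^2+\dots+s^\kappa$.*

### 2.3 Observation tables

For contexts $E=(e_1,\dots,e_k)$, let $row(t)=(L(e_1[t]),\dots,L(e_k[t]))$. A row costs $k$ MQs. All answers are stored.

**Definition 4** A *table of order $k$* consists of trees $S=(s_1,\dots,s_k)$ and contexts $E=(e_1,\dots,e_k)$ such that $e_1=\Box$ and the vectors $row(s_i)$ form a basis of $\mathbb F_2^k$. Let $J(t)$ be the unique set with $row(t)=\sum_{i\in J(t)}row(s_i)$. A pair $(t,e)$ is an *extension* if
$$L(e[t])\ne\sum_{i\in J(t)}L(e[s_i]).$$

Appending an extension to $S$ and $E$ gives a table of order $k+1$, because adding the rows indexed by $J(t)$ to the new row yields $(0,\dots,0,1)$. A table is an invertible submatrix of the Hankel matrix. Therefore *a table of order 1 can be extended at most $D_L-1$ times*.

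For $f\in\Sigma_n$, let $\mu_f:(\mathbb F_2^k)^n\to\mathbb F_2^k$ be the multilinear map with
$$\mu_f(row(s_{i_1}),\dots,row(s_{i_n}))=row(f(s_{i_1},\dots,s_{i_n})).$$
For a constant this is the vector $row(f)$. The table *predicts* the row of every tree by
$$\mu(f(t_1,\dots,t_n))=\mu_f(\mu(t_1),\dots,\mu(t_n)).$$
The maps are updated after each extension. Since $S$ and $E$ only grow, all updates together cost $O(|\Sigma|D_L^{\rho+1})$ MQs.

**Definition 5** A tree $t$ is *faulty* if $\mu(t)\ne row(t)$. It is *critical* if it is faulty and none of its direct subtrees is.

**Lemma 2** *In polynomial time one can compute*

1. *an extension from a critical tree, with $O(k)$ MQs, and*
2. *a critical tree from a faulty tree $t$, with $O(k\log|t|)$ MQs.*

**Lemma 3** *If $k<D_L$, then some tree $t$ of height less than $2D_L$ satisfies $\mu(t)_1\ne L(t)$.*

For $Q\subseteq\mathbb F_2^k$, let $\mathcal A[Q]$ be the DFTA with state set $Q$ and all transitions $\langle f,q_1\cdots q_n,\mu_f(q_1,\dots,q_n)\rangle$ that stay within $Q$. A state is accepting if its first coordinate is 1. If $Q=\mu(V)$ for a subtree-closed set $V$, then each $t\in V$ reaches $\mu(t)$. In that case all states are reachable and $\mathcal A[Q]$ is an RFTA.

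## 3 Two steps, two canonical representations

### 3.1 The deterministic case

We give two learners that find a DFTA for $L$. Both begin with the procedure INIT, which asks an EQ for the automaton without states. If the answer is positive, that automaton is returned. Otherwise the counterexample $c$ lies in $L$, and $S=(c)$, $E=(\Box)$ is a table of order 1.

#### 3.1.1 Testing every state – LINDET

The learner in Figure 2 unfolds the predictions into a DFTA. It admits a state only after confirming, for one tree, that the predicted row is the true row.

```
1  INIT; V := ∅;
2  repeat
3    if V contains a faulty tree then
4      extend the table, using a smallest such tree;
5    else if some t = f(v1,…,vn) with all vi ∈ V has μ(t) ∉ μ(V) then
6      if t is faulty then extend the table, using t; else V := V ∪ {t};
7    else ask an EQ for A[μ(V)];
8      if the answer is positive then return A[μ(V)];
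9      else extend the table, using the counterexample c.
```
*Figure 2: The algorithm LINDET*

**Theorem 1** *LINDET returns a DFTA for $L$ in polynomial time, after at most $D_L+1$ EQs and $O(|\Sigma|D_L^{\rho+1}+D_LI_L+D_L\log\zeta)$ MQs. Every hypothesis is an RFTA with at most $I_L$ states.*

**Proof.** Assume $L\neq\emptyset$. The set $V$ is always subtree-closed. Its members have pairwise distinct rows, since line 6 adds only trees with a new row and further columns preserve differences. Thus $|V|\le I_L$, and the claim about the hypotheses follows. The trees used for extensions in lines 4 and 6 are critical, so Lemma 2(1) applies to them.

For line 9 we use the binary search of Rivest and Schapire [18]. At this point no member of $V$ is faulty, and $\mu(V)$ is closed under all $\mu_f$. The hypothesis therefore sends $c$ to $\mu(c)$, and $L(c)\ne\mu(c)_1$.

Visit the nodes of $c$ in post-order. At each node, replace the current subtree by the member of $V$ with the same $\mu$-value. This gives trees $c=c_0,c_1,\dots,c_{|c|}$, all with value $\mu(c)$. The last one lies in $V$, so $L(c_{|c|})=\mu(c)_1\ne L(c_0)$. With $O(\log\zeta)$ MQs we find an $i$ such that $L(c_{i-1})\ne L(c_i)$.

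By construction $c_{i-1}=e[t]$ and $c_i=e[v]$, where $v$ and the direct subtrees of $t$ lie in $V$, and $\mu(t)=\mu(v)$. If $t$ is faulty, it is critical. Otherwise $row(t)=row(v)$, so $J(t)=J(v)$, and one of $(t,e)$ and $(v,e)$ is an extension. In both cases $O(k)$ further MQs suffice.

Every EQ other than the first and the last causes an extension, so there are at most $D_L+1$ EQs. Besides the table updates, we spend at most $D_LI_L$ MQs on the rows of $V$, and $O(D_L+\log\zeta)$ on each extension.

The loop runs at most $D_L+I_L$ times. Each $c_i$ consists of one path of $c$ with members of $V$ and subtrees of $c$ attached, so it can be built without unfolding $c$. Every new context is either cut out of some $c_i$ or is one level deeper than an old context, with stored trees attached. Hence all representations have polynomial size, and the running time is polynomial. ■

#### 3.1.2 Testing a random state – LINRAND

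The index enters the MQ bound of LINDET only because every state is tested. The learner in Figure 3 instead keeps a threshold $N$, and tests one random state whenever it finds $N$ of them. It also keeps a bound $Z$ on the size of the trees it explores, so that Lemma 2(2) remains cheap. Let $Q_Z=\{\mu(t)\mid |t|\le Z\}$.

The values of $\mu$ are listed together with smallest trees by Knuth's method [15]. Given the trees listed so far, append a smallest tree $f(v_1,\dots,v_n)$ such that all $v_i$ are listed and its value is new. This tree is smallest among *all* trees with a new value. Indeed, the direct subtrees of a smallest such tree have old values, and can be replaced by listed trees without increasing the size.

Stopping when no candidate of size at most $Z$ remains therefore yields exactly $Q_Z$. The $j$-th listed tree has height less than $j$. Consequently,

$$\text{every value of $\mu$ is attained by a tree of size at most }(\rho+1)^{2^k}. \tag{2}$$

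```
1  INIT; N := 1; Z := ρ+1;
2  repeat
3    list Q_Z with smallest trees, stopping once N values are found;
4    if N values were found then
5      draw one of the N trees uniformly at random;
6      if it is faulty then extend the table, using it; else N := 2N;
7    else ask an EQ for A[Q_Z];
8      if the answer is positive then return A[Q_Z];
9      else if the counterexample c has |c| > Z and A[Q_Z] is not total
10       then Z := Z²;
11     else extend the table, using c.
```
*Figure 3: The algorithm LINRAND*

**Theorem 2** *In every run, LINRAND returns a DFTA for $L$ after at most $2D_L+1$ EQs and $O(|\Sigma|D_L^{\rho+1}+D_L^2\log\zeta)$ MQs, and every hypothesis is an RFTA. The expected running time is polynomial. If the teacher returns smallest counterexamples, the number of MQs is $O(|\Sigma|D_L^{\rho+1}+D_L^3)$.*

**Proof.** Assume $L\ne\emptyset$. The trees of size at most $Z$ form a subtree-closed set, so the hypotheses are RFTAs. In line 11, either $|c|\le Z$ or the hypothesis is total. In both cases $c$ reaches the state $\mu(c)$. Thus $\mu(c)_1\ne L(c)$, the tree $c$ is faulty, and Lemma 2 provides an extension.

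*Queries.* Each pass through the loop, except the last, does one of three things.

- It extends the table. This happens at most $D_L-1$ times.
- It doubles $N$. This requires $N\le2^k\le2^{D_L}$, so it happens at most $D_L+1$ times.
- It squares $Z$. After $D_L$ squarings all hypotheses are total by (2), so this happens at most $D_L$ times.

Doubling needs no EQ. Counting the first and the last query, we get at most $2+(D_L-1)+D_L$ EQs. Since $Z$ is squared only when it is smaller than a counterexample, $Z\le\max(\rho+1,\zeta^2)$. Apart from table updates, each of the $O(D_L)$ passes therefore costs $O(D_L\log\zeta)$ MQs.

*Time.* The $N$ trees in line 5 have distinct predictions. Those that are not faulty have distinct true rows, so there are at most $I_L$ of them. Whatever has happened before, a draw thus leads to doubling with probability at most $I_L/N$. At most $D_L$ draws are made with the same value of $N$, since all but the last cause an extension. Hence a value $N$, once reached, is doubled with conditional probability at most $D_LI_L/N$.

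Let $N_0$ be the least power of two with $N_0\ge D_LI_L$. Then
$$\Pr[N\text{ reaches }2^jN_0]\le\prod_{i<j}2^{-i}=2^{-j(j-1)/2}.$$
So every fixed moment of the final value of $N/N_0$ is bounded by a constant. The duration of a run is polynomial in that final $N$, in $|\Sigma|$, in $D_L$ and in the length of the counterexamples. Its expectation is therefore polynomial, and so is every fixed moment of the size of the output.

*Smallest counterexamples.* Put $B=(\rho+1)^{2D_L}$. While $k<D_L$, Lemma 3 gives a tree of size at most $B$ with $\mu(t)_1\ne L(t)$. It is a counterexample whenever $Z\ge B$ or the hypothesis is total. During this period $Z$ is therefore squared only if $Z<B$, and every tree passed to Lemma 2 has size at most $B^2$. Once $k=D_L$, there is no extension and hence no faulty tree. Thus $\log\zeta$ can be replaced by $\log B^2=O(D_L)$. ■

### 3.2 The residual case

We now have a DFTA for $L$, and we assume $L\ne\emptyset$. After completing and minimizing it, we may identify its states with the residuals and its transition maps with the $f^L$. The following tasks then take polynomial time and no queries.

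- Find for each residual $\gamma$ a tree $u_\gamma$ with $u_\gamma^{-1}L=\gamma$. With sharing, these trees need $I_L$ nodes in total.
- Decide whether $e\in\gamma$, by running the DFTA on $e[u_\gamma]$.
- Decide whether $\gamma\subseteq\gamma'$. Inclusion fails exactly if some context leads from $(\gamma,\gamma')$ to a pair whose first state is accepting and whose second is not. This is reachability in a graph with $I_L^2$ vertices.

It remains to find the primes. Deciding primality is PSPACE-hard (Appendix A.2), so we collect witnesses with the help of the teacher.

#### 3.2.1 Relating counterexamples and primes

Let $X\subseteq\mathcal P_L$, and let $\delta_X^*(t)$ be the set of states that $t$ reaches in $\mathcal R_X$.

**Lemma 4**

1. *Every $\gamma\in\delta_X^*(t)$ is contained in $t^{-1}L$. In particular, $\mathcal L(\mathcal R_X)\subseteq L$.*
2. *If $\gamma\in\delta_X^*(u_\gamma)$ for all $\gamma\in X$, then $\mathcal R_X$ is an RFTA. If in addition $\mathcal L(\mathcal R_X)=L$, then $X=\mathcal P_L$.*

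**Definition 6** A pair $(t,e)$ is a *gap* of $X$ if $e[t]\in L$ but no $\gamma\in\delta_X^*(t)$ contains $e$.

**Lemma 5** *From a gap of $X$ one can compute a prime outside $X$ together with a witness, in polynomial time and without queries.*

**Proof.** Let $(t,e)$ be a gap with $t=f(t_1,\dots,t_n)$. From left to right, we try to replace each $t_i$ by some $u_{\gamma_i}$ with $\gamma_i\in\delta_X^*(t_i)$, keeping the whole tree in $L$. Suppose that $\gamma_1,\dots,\gamma_{i-1}$ have been chosen, and put
$$e'=e[f(u_{\gamma_1},\dots,u_{\gamma_{i-1}},\Box,t_{i+1},\dots,t_n)].$$
Then $e'[t_i]\in L$. If some member of $\delta_X^*(t_i)$ contains $e'$, take it as $\gamma_i$, so that $e'[u_{\gamma_i}]\in L$. Otherwise $(t_i,e')$ is a gap, and we start again with it.

Each restart lowers the height, so we arrive at a gap $(t,e)$ for which all replacements succeed, possibly with $n=0$. Then $e\in\beta:=f^L(\gamma_1,\dots,\gamma_n)$. Choose a minimal residual $\gamma$ with $e\in\gamma\subseteq\beta$. By minimality, $e$ is a witness for $\gamma$. If $\gamma$ were in $X$, the transition $\langle f,\gamma_1\cdots\gamma_n,\gamma\rangle$ would put it into $\delta_X^*(t)$, which is impossible for a gap.

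The sets $\delta_X^*$ are computed once per shared node, and the search follows a single path. So the time is polynomial in the length of the representations. ■

#### 3.2.2 One EQ per state – PRIMES

```
1  X := ∅; (t,e) := (u_γ, □) for some residual γ containing □;
2  repeat
3    compute a prime γ ∉ X and a witness w_γ from (t,e); X := X ∪ {γ};
4    if some γ ∈ X is not reached by u_γ in R_X then (t,e) := (u_γ, w_γ);
5    else ask an EQ for R_X;
6      if the answer is positive then return R_X;
7      else (t,e) := (c, □) for the counterexample c.
```
*Figure 4: The algorithm PRIMES*

**Theorem 3** *Given a DFTA for $L\neq\emptyset$, PRIMES returns $\mathcal R_L$ in polynomial time, after at most $P_L$ EQs and no MQs. Every hypothesis is an RFTA with at most $P_L$ states.*

**Proof.** We check that line 3 always receives a gap. In line 1 this holds because $X$ is empty. In line 4, all states reached by $u_\gamma$ are strictly contained in $\gamma$ by Lemma 4(1), so none contains $w_\gamma$. In line 7, the same lemma shows that $c$ belongs to $L$ and is rejected. Hence no state reached by $c$ contains $\Box$.

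Every pass adds a prime and asks at most one EQ, so there are at most $P_L$ passes. By Lemma 4(2), every hypothesis is an RFTA and the one confirmed by the teacher is $\mathcal R_L$. A pass deepens a stored context by at most the height of a counterexample or of some $u_\gamma$, and attaches only stored trees. All representations therefore stay polynomial. ■

Running PRIMES after LINDET or LINRAND gives our main result. For $L=\emptyset$, INIT already returns $\mathcal R_L$.

**Theorem 4** *The canonical RFTA of every regular tree language $L$ can be inferred, with RFTAs as the only hypotheses, in either of the following ways.*

*(a) Deterministically in polynomial time, with hypotheses of at most $I_L$ states, at most $D_L+P_L+1\le 2I_L+1$ EQs, and*
$$O(|\Sigma|D_L^{\rho+1}+D_LI_L+D_L\log\zeta)\ \text{MQs}.$$

*(b) In expected polynomial time, such that every run is correct and uses at most $2D_L+P_L+1$ EQs and*
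$$O(|\Sigma|D_L^{\rho+1}+D_L^2\log\zeta)\ \text{MQs}.$$
*If counterexamples are smallest, $\log\zeta$ can be replaced by $D_L$ in (b).*

**Proof.** Add the bounds of Theorem 3 to those of Theorem 1 or Theorem 2. ■

**Remark** Suppose that $\mathcal R_L$, or any FTA for $L$ of size polynomial in $P_L$, has ambiguity bounded by a constant. By Lemma 1, the number of queries in (b) is then polynomial in $|\Sigma|$, $P_L$ and $\log\zeta$. The learner need not know that this is the case. ♢

### 3.3 Discussing complexity aspects

The next theorem shows how much room is left. Parts (a) and (b) adapt arguments of [17] and [2], respectively. Learners are deterministic here, with unlimited computing power. By fixing the random choices, the bounds also apply to the worst run of a learner that is always correct.

**Theorem 5** *Let $m\ge2$.*

*(a) Let $\Sigma$ consist of two constants, a unary symbol, and $r\ge1$ further symbols of rank $\rho$. Every learner asks at least $rm^{\rho+1}$ queries on some target with $D_L,P_L\le2m+1$.*

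*(b) Let $\Sigma$ contain symbols of ranks 0, 1 and 2, and let $\ell\ge1$. On some target with $I_L\le(\ell+1)m+1$, every learner reaches $m$ EQs or $m^\ell-1$ queries in total, having seen only counterexamples of size $O(\ell m)$.*

*(c) Over a fixed alphabet of rank 1 there are targets with $D_L,P_L\le3m+3$ and $I_L=\Theta(2^m)$ such that every learner with RFTA hypotheses, on one of them, asks at least $2^m-1$ queries or submits a hypothesis with at least $2^m$ states. MATRES can be forced to ask $2^m-1$ queries on one of these targets.*

By (a), the term $|\Sigma|D_L^{\rho+1}$ is of optimal order. Choosing a large constant $\ell$ in (b) shows that every polynomial tree learner needs $\Omega(I_L)$ EQs, and hence $\Omega(D_L+P_L)$ EQs, in the worst case. On the targets in (c), Theorem 4(b) uses $O(m)$ EQs and $O(m^2\log\zeta)$ MQs. Part (c) also shows that the index cannot be removed from the running time as long as the hypotheses are residual.

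## 4 Discussion

In MATRES, an EQ may do no more than refute one covering relation between two rows, which is the source of the quadratic bound. Our learners compute all inclusions from a confirmed DFTA. In the deterministic version, each counterexample raises the order of the table or exhibits a new state of the target automaton. Theorems 1 and 2 are also of use by themselves, since they infer the minimal DFTA from deterministic hypotheses with $O(D_L)$ EQs.

The separation into two steps means that our learners continue after the first positive answer. The one-shot model allows this, because only the final output has to be canonical. We do not claim these bounds for a protocol that ends at the first confirmed hypothesis.

The optimality statements concern the order of the EQ bound and of the term $|\Sigma|D_L^{\rho+1}$. They do not cover the terms in $\log\zeta$. We leave open whether the term $D_LI_L$ can be avoided in polynomial time without randomization.

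## A Appendix

Trees over constants and unary symbols are written as words, read from the leaf to the root. Their contexts are words over the unary symbols, and $\Box$ is the empty word $\varepsilon$.

### A.1 Proofs

**Proof of Lemma 1.** Let $M[t,e]$ be the number of accepting runs on $e[t]$. Sorting the runs by their state at the root of $t$ shows that $M$ has rank at most $s$ over $\mathbb Q$. Its entrywise $j$-th power then has rank at most $s^j$. The Hankel matrix arises by applying $1-\prod_{i=1}^{\kappa}(1-x/i)$ to each entry $x$ of $M$. This polynomial has degree $\kappa$ and no constant term, which gives the bound over $\mathbb Q$. The rank over $\mathbb F_2$ is no larger, since an odd minor is nonzero. ■

**Proof of Lemma 2.** (1) Let $t=f(t_1,\dots,t_n)$ be critical. Query $row(t)$ and choose $j$ with $L(e_j[t])\ne\mu(t)_j$. For trees $x_1,\dots,x_n$, put
$$\Delta(x_1,\dots,x_n)=L(e_j[f(x_1,\dots,x_n)])+\mu_f(row(x_1),\dots,row(x_n))_j .$$
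Then $\Delta(t_1,\dots,t_n)=1$, whereas $\Delta$ vanishes if all arguments lie in $S$.

Start with $x_i=t_i$ and treat the positions $h=1,\dots,n$ in turn. Let
$$e=e_j[f(x_1,\dots,x_{h-1},\Box,x_{h+1},\dots,x_n)],$$
and query $e[x_h]$ and all $e[s_i]$. If $(x_h,e)$ is an extension, stop. Otherwise, by linearity of $\mu_f$ in position $h$,
$$1=\Delta(x_1,\dots,x_n)=\sum_{i\in J(x_h)}\Delta(x_1,\dots,x_{h-1},s_i,x_{h+1},\dots,x_n).$$
All summands are known, and one of them is 1. Replace $x_h$ by the corresponding $s_i$. This cannot happen at every position, so an extension is found after $O(k)$ MQs.

(2) We work with the nodes of the unfolded tree. We maintain a node $r$ whose subtree is faulty, initially the root, and we mark some nodes whose subtrees are not faulty. Let $U$ be what remains of the subtree at $r$ after deleting the subtrees at marked nodes. If $|U|=1$, all children of $r$ are marked and the subtree at $r$ is critical.

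Otherwise, let the weight of a node be the number of nodes of $U$ in its subtree. Starting at $r$, move to a heaviest child as long as the current weight exceeds $|U|/2$. We stop at a node $v$ of weight at most $|U|/2$ whose parent has weight $w>|U|/2$. Since $w\ge2$, the weight of $v$ is at least $(w-1)/\rho>|U|/(4\rho)$.

Query the row of the subtree at $v$. If that subtree is faulty, set $r:=v$, and otherwise mark $v$. Either way $|U|$ is multiplied by at most $1-1/(4\rho)$, so $O(\log|t|)$ rounds suffice. Nodes can be addressed by paths, and weights can be computed by subtracting the sizes of maximal marked subtrees. The tree therefore need not be unfolded. ■

**Proof of Lemma 3.** The argument follows Seidl [19]. For each context $e$, the vector $\mu(e[t])$ depends linearly on $\mu(t)$. If $\mu(t)_1=L(t)$ held for all $t$, we would thus have $D_L\le k$. So the two functions differ.

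By Lemma 2, the table can be extended until it has no faulty tree. Let $\mu'$ be the prediction of the resulting table, so that $\mu'(t)_1=L(t)$. Let $G_h$ be the span of the vectors $(\mu(t),\mu'(t))$ for trees of height at most $h$. By multilinearity, $G_h=G_{h+1}$ implies $G_{h+1}=G_{h+2}$. The surrounding space has dimension at most $2D_L-1$, so $G_{2D_L-1}$ contains the vectors of all trees. The linear form $(x,x')\mapsto x_1+x'_1$ does not vanish on this space, and hence not on all of its generators. ■

**Proof of Lemma 4.** (1) Let $\gamma$ be reached by $t=f(t_1,\dots,t_n)$ through states $\gamma_i\in\delta_X^*(t_i)$. By induction and monotonicity, $\gamma\subseteq f^L(\gamma_1,\dots,\gamma_n)\subseteq t^{-1}L$. If $\gamma$ is accepting, then $\Box\in t^{-1}L$, that is, $t\in L$.

(2) Let $\gamma'\subseteq\gamma$ be states of $\mathcal R_X$. If $\gamma'$ is accepting, so is $\gamma$. By monotonicity, a transition remains a transition when an argument $\gamma'$ is replaced by $\gamma$. Hence $\mathcal C_{\gamma'}\subseteq\mathcal C_\gamma$.

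By the first part and the assumption, $\gamma$ is the greatest element of $\delta_X^*(u_\gamma)$. Equation (1) now gives $u_\gamma^{-1}\mathcal L(\mathcal R_X)=\mathcal C_\gamma$, so $\mathcal R_X$ is an RFTA. If it recognizes $L$, then $\mathcal C_\gamma=\gamma$ for all $\gamma\in X$. Every prime is of the form $\mathcal C_\gamma$, so $X=\mathcal P_L$. ■

**Proof of Theorem 5.** In each part we describe a teacher. The learner cannot stop while two targets agree with all answers.

(a) Let $a,b$ be the constants, $g$ the unary symbol and $\Phi$ the set of further symbols. Put
$$U=\{g^j(f(g^{i_1}(a),\dots,g^{i_\rho}(a)))\mid f\in\Phi,\ 0\le j,i_1,\dots,i_\rho<m\}.$$
The targets are the sets $U'\cup\{g^m(b)\}$ with $U'\subseteq U$. The $m+1$ singletons $\{g^j(\Box)\}$ with $j\le m$ are residuals. Except for the $m$ residuals of the trees $g^i(a)$ with $i<m$, every residual is a disjoint union of these singletons. So $D_L,P_L\le2m+1$.

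The teacher decides the status of a member of $U$ when it is first queried. On an EQ, it picks an undecided member, gives it the status that contradicts the hypothesis, and returns it. Each query decides at most one of the $rm^{\rho+1}$ members.

(b) Let $a,g,f$ have ranks $0,1,2$, and put $x_i=g^{i-1}(a)$ for $1\le i\le m$. Let $U_i$ consist of the $m^\ell$ trees
$$f(\cdots f(f(x_i,x_{j_1}),x_{j_2})\cdots,x_{j_\ell}).$$
A target consists of one tree from each $U_i$. Its members have at most $m+\ell m$ distinct subtrees, which gives the bound on $I_L$.

The teacher answers an MQ negatively unless the tree has been declared positive. On the $i$-th EQ, it picks an undecided tree of $U_i$, gives it the status that contradicts the hypothesis, and returns it. Suppose that fewer than $m$ EQs and fewer than $m^\ell-1$ queries in total have been asked. Then some $U_i$ has no positive tree yet, and each such $U_i$ has two undecided trees. So two targets remain.

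(c) Take constants $a,b$ and unary symbols $0,1$. Let $W$ be the set of binary words of length greater than $m$ whose last letter equals the letter $m$ positions earlier. Put $K=aW$. The targets are
$$L_z=K\cup\{bz\sigma y\sigma\mid\sigma\in\{0,1\},\ y\in\{0,1\}^{m-1}\},\qquad z\in\{0,1\}^m.$$

Let $Y_{j,\sigma}=\{0,1\}^{j-1}\sigma$ for $1\le j\le m$. The nonempty residuals of words beginning with $b$ are these $2m$ sets, the set $\{\varepsilon\}$, and the residuals of the $m+1$ nonempty prefixes of $bz$. The residual of $a$ is $W$. The residual of any word $ax$ is a disjoint union of $W$, some sets $Y_{j,\sigma}$, and possibly $\{\varepsilon\}$. Hence the dimension and the number of primes are at most $3m+3$.

The residual of $ax$ depends on at most the last $m+1$ letters of $x$. For $|x|=m$ it equals $\gamma_x=W\cup\bigcup_jY_{j,x_j}$. So the index is $\Theta(2^m)$.

With respect to $K$, all $2^m$ sets $\gamma_x$ are prime. Indeed, a residual of $K$ that contains the one-letter word $x_1$ belongs to a word $ax'$ with $|x'|\ge m$. It therefore includes $W$ and a set $Y_{j,\sigma}$ for every $j$, and cannot be strictly contained in $\gamma_x$. Consequently no RFTA with fewer than $2^m$ states recognizes $K$.

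The teacher answers as if the target were $K$. As long as the hypotheses have fewer than $2^m$ states, each answer only states the status of one word. The sets $L_z\setminus K$ are pairwise disjoint, so each answer excludes at most one $z$. After fewer than $2^m-1$ queries, two targets remain.

Finally, on the target $K$, MATRES stops only with $\mathcal R_K$ [13, Theorem 4]. The states of its hypotheses are distinct rows filled by MQs, so it asks at least $2^m$ queries before any positive answer to an EQ. The first $2^m-1$ answers are also correct for some $L_z$. ■

### A.2 Why the conversion asks equivalence queries

*Hardness.* The following reduction is in the spirit of the hardness results in [9]. By Kozen's theorem [16] and complementation, it is PSPACE-hard to decide whether languages $M_1,\dots,M_r\subsetneq\Gamma^*$, given by DFAs, cover $\Gamma^*$. Put $L=x\#\Gamma^*\cup\bigcup_iy_i\#M_i$ with new constants $x,y_i$ and a new unary symbol $\#$. The only nonempty residuals strictly contained in $x^{-1}L$ are among the $y_i^{-1}L$. So $x^{-1}L$ is prime exactly if the $M_i$ do not cover $\Gamma^*$. This holds exactly if, in $\mathcal R_L$, the constant $x$ reaches a state that no $y_i$ reaches. Unless $\mathrm P=\mathrm{PSPACE}$, the automaton $\mathcal R_L$ therefore cannot be computed from a DFA alone in polynomial time.

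*An example.* According to [13, Theorem 2], the algorithm RESI finds $\mathcal R_L$ from MQs and any positive sample that uses all transitions of the minimal DFTA without failure state. Let $A=\{0,1,2\}$, $B=\{1,2\}$, $C=\{0,1\}$, and
$$L=xAAA\ \cup\ y_1BAA\ \cup\ y_2ABA\ \cup\ y_3AAB\ \cup\ zCA .$$
The residual $AAA$ is prime, and $000$ is its only witness.

Take as the sample all members of $L$ with at most one $0$. It uses every transition, since every state can be reached from a constant, and led to acceptance, by ones alone. The columns of RESI's table are the words of length at most 3 with at most one $0$. They refute every false inclusion between residuals, so the first loop of RESI adds nothing.

The only rows that are unions of smaller rows are those of $AAA$ and of $AA=BA\cup CA$. The second loop searches for witnesses for these among the words $\sigma e$, where $\sigma$ is a letter and $e$ is a column. It finds none, because $AA$ has no witness and $00$ is not a column. The output thus lacks the state $AAA$.

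The second conversion in [12] adds arbitrary accepted suffixes to a table for the minimal DFA. It misses the same state if it starts with the columns above for these rows and chooses suffixes without zeros.
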